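# Relaxed Adaptive Lasso at the Information Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhao, Lu and Xu state that the optimally tuned relaxed adaptive lasso has loss $O_p(n^{-1})$ when the number $p$ of predictors grows like $e^{cn}$. With their ridge weights, this fails for large $c$. We construct new weights by a tree search and prove that, without oracle tuning, the loss is $R(c)+O_p(n^{-1})$ for an explicit step function $R$, except at its jumps. The function $R$ vanishes up to the information-theoretic limit of variable selection. Under Gaussian errors, no estimator that ignores the labels of the predictors has a smaller limiting loss. If there are $q$ relevant predictors and $c\le 4/(q^2+4q-4)$, the procedure needs only $O(np)$ operations, whatever the coefficients. For every coefficient vector, the range covered at this cost either reaches the information-theoretic limit or strictly exceeds the successive cancellation bound. A rank version retains the rate $n^{-1}$ in exponential dimension when the predictors have only two moments.

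**Keywords:** variable selection; relaxed lasso; adaptive lasso; oracle rate; tree search

## 1. Introduction

When a regression has far more candidate predictors than observations, one would like to estimate it as accurately as if the relevant predictors were known, and to do so without trying every subset. This paper asks how many candidates are compatible with both aims.

Tibshirani [1] introduced the lasso. Zou [2] weighted its penalty by a pilot estimator $\tilde\beta$, which gives the adaptive lasso criterion

$$\|Y-Xb\|^2+\lambda\sum_{j=1}^p\hat\omega_j|b_j|,\qquad \hat\omega_j=|\tilde\beta_j|^{-\gamma}.\tag{1}$$

Meinshausen [3] refitted the variables selected by the lasso with a smaller penalty $\phi\lambda$. He obtained loss $O_p(n^{-1})$ when $\log p$ is of order $n^\xi$ with $\xi<1$. Zhang et al. [4] combined the two methods. Their main result, Theorem 2, concerns independent Gaussian predictors, a fixed number $q$ of nonzero coefficients and $p\sim se^{cn}$. It states that the loss $L$ satisfies

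$$\inf_{\lambda,\phi,\gamma}L=O_p(n^{-1}).\tag{2}$$

Their Theorem 3 gives the rate $n^{-1}\log^2n$ for cross-validated tuning. Neither statement restricts $c$. However, their definition presupposes a root-$n$ consistent pilot, and the proof of (2) takes for granted that the true model lies on the solution path. In exponential dimension this is the main difficulty. For the ridge pilot used in their simulations, (2) is false when $c>1$ (Theorem 1).

Oracle results for adaptive and concave penalties [5,6], and for other two-stage selectors [7], cover sufficiently small $c$. To describe the sharper benchmarks, order the nonzero coefficients as $|\beta_1|\ge\dots\ge|\beta_q|$, let $\sigma^2$ be the error variance, and put

$$V_k=\sigma^2+\sum_{j>k}\beta_j^2,\qquad J_k=\frac12\log\frac{V_0}{V_k},\qquad v=q+\frac{\sigma^2}{\beta_q^2}.$$

There are three relevant exponents, $c_{\rm L}\le c_{\rm SC}\le c_{\rm IT}$:

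$$c_{\rm L}=\frac12\log\frac v{v-1},\qquad c_{\rm SC}=\min_{1\le k\le q}(J_k-J_{k-1}),\qquad c_{\rm IT}=\min_{0\le k<q}\frac{J_q-J_k}{q-k}.\tag{3}$$

The first is the counterpart of Wainwright's threshold for the lasso [8]. The second is the successive cancellation bound, which Jin and Rao [9] proposed, with empirical support, as the limit of orthogonal matching pursuit. Fletcher et al. [10] proved a related sufficient condition when the ordering of the magnitudes is known. Takeuchi [11] found thresholds for message passing, but these require $q\to\infty$. The third exponent is the information-theoretic limit of support recovery, determined by Jin et al. [12]. Their decoder examines all $\binom pq$ supports, and they asked for practical methods of joint recovery.

In this paper, we construct weights with which the relaxed adaptive lasso reaches $c_{\rm IT}$ in $O(np^\kappa)$ operations, for an explicit $\kappa$. We can take $\kappa=1$ whenever $c\le4/(q^2+4q-4)$. We can also take $\kappa=1$ whenever $q\le10$ and the signal-to-noise ratio is at most $0.8$, which covers the values of these two quantities used in [4]. For arbitrary coefficients, $\kappa=1$ takes us strictly beyond $c_{\rm SC}$ unless $c_{\rm SC}=c_{\rm IT}$. To our knowledge, no procedure of linear cost was previously proved to work beyond $c_{\rm SC}$. We also remove the infimum from (2), identify the limit law of the loss, and attain the optimal limiting loss above $c_{\rm IT}$.

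Several ingredients have precedents. Keeping many partial solutions is classical in sequential decoding [13] and underlies multipath matching pursuit [14]. Our first step is the marginal screening of Fan and Lv [15], whose use was suggested in [4]. Herold and Kirshanova [16] filter candidate lists successively for the approximate $k$-list problem. Our final selection uses a version of the extended BIC [17]. The variables that remain recoverable above $c_{\rm IT}$ correspond to the maximum decodable subset of Motahari and Khandani [18], and our lower bound is related to the all-or-nothing phenomenon of Reeves et al. [19]. The main new elements are a rule that allocates the search effort without knowledge of $\beta$, $q$ or $\sigma$, and the bounds on the effort required.

Section 2 gives the estimator, the algorithm and the results. Section 3 compares the exponents numerically, and Section 4 concludes. The proofs are in Appendices A–H.

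## 2. The Estimator and Asymptotic Results

### 2.1. Definition

Consider the model $Y=X\beta+\varepsilon$, where $X$ is an $n\times p$ matrix with columns $X_j$. We write the support of $\beta$ as $S=\{1,\dots,q\}$, ordered as above; the procedure does not know this labelling. Variables outside $S$ are called noise variables, and $\mathrm{SNR}=\|\beta\|^2/\sigma^2$. For independent predictors with mean zero and unit variance, the loss of a vector $b$ at a new observation $(x,y)$ is

$$L(b)=E(y-x^Tb)^2-\sigma^2=\|b-\beta\|^2.$$

**Definition 1** ([4]). *Let $\lambda>0$, $\gamma>0$ and $\phi\in[0,1]$. Let $\hat S$ be the support of a minimizer of (1), where an infinite weight forces a zero coefficient. The relaxed adaptive lasso $\hat\beta^*$ minimizes (1), with $\phi\lambda$ in place of $\lambda$, over the vectors supported in $\hat S$.*

We keep this definition and change only the pilot. For a set $T$ of variables, let $\mathrm{RSS}(T)$ be the residual sum of squares of the least squares fit on $T$. The *score* of $T$ is

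$$H(T)=\frac12\log\frac{\|Y\|^2}{\mathrm{RSS}(T)}.$$

### 2.2. Algorithm

Choose a cost exponent $\kappa\ge1$ and set

$$B=\lceil p^\kappa/n^2\rceil,\qquad D=\lceil\log n\rceil,\qquad \tau_n=\frac{\log(pn^2)}{n-D-1}.$$

The algorithm builds a tree. Each node is an ordered tuple of distinct variables, has the score of the underlying set, and carries a sorted list of candidates for extending it. Ties may be broken arbitrarily.

**The search algorithm for the weights**

**Step (1).** The root is the empty tuple. Its list contains all $p$ variables, sorted by decreasing $H(\{j\})$.

**Step (2).** For $k=1,\dots,D$, the nodes of depth $k$ are the tuples $(t,j)$, where $t$ is a node of depth $k-1$ and $j$ is on its list. If $k<D$, rank these nodes by decreasing score. A node $t'$ of rank $m$ collects the first $\lfloor B/m\rfloor$ entries from the list of each of its $k$ ancestors, including the root. It discards repetitions and its own members. The remaining variables $j$, sorted by decreasing $H(t'\cup\{j\})$, form its list.

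**Step (3).** Among the underlying sets of all nodes, let $\hat T$ maximize $H(T)-\tau_n|T|$.

**Step (4).** Let $\tilde\beta$ be the least squares fit on $\hat T$, and compute $\hat\beta^*$ from Definition 1.

Thus a promising node examines many candidates. A doubtful node is kept, but it examines only the candidates that its ancestors rated highly.

We count arithmetic operations and comparisons when $\log p$ is of order $n$. Step (1) costs $O(np)$, including the sorting. At each later depth, the nodes collect at most $\sum_{m\le B}DB/m=O(DBn)$ entries. Each entry costs $O(nD^2)$ for a least squares fit and $O(n)$ for sorting. Step (4) involves at most $D$ columns, so its cost is polynomial in $n$. The total is

$$O(np+p^\kappa\log^4n).\tag{4}$$

For $\kappa=1$, this is the order of the cost of reading the data.

### 2.3. Asymptotic Results

The first two assumptions contain the setting of Theorem 2 in [4].

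**Assumption 1.** *$n^{-1}\log p\to c\in(0,\infty)$.*

**Assumption 2.** *The entries of $X$ are independent standard normal variables. The errors are i.i.d. and independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. The error law and the $q\ge1$ nonzero coefficients do not depend on $n$.*

**Assumption 3.** *The sequence $F_k=J_k-kc$, $0\le k\le q$, has a unique maximizer $K$.*

Assumption 3 excludes at most $q$ values of $c$. It holds with $K=q$ exactly when $c<c_{\rm IT}$. Define

$$R(c)=\sum_{j>K}\beta_j^2,\qquad d_k=\max_{0\le i\le k}F_i-F_k,\qquad I_{l|i}=-\frac12\log\Big(1-\frac{\beta_l^2}{V_i}\Big)\quad(0\le i<l\le q).$$

**Lemma 1.** *Let $U\subseteq S$, and let $N$ be a set of $m$ noise variables with $|U|+m\le D<n-1$. Under Assumption 2, on the event $H(S)<\infty$, for every real $x$,*

$$P\big(H(U\cup N)-H(U)\ge x\mid Y,X_S\big)\le n^me^{-(n-D-1)x}.$$

Lemma 1 lets us count the competitors of the tuple $t_k=(1,\dots,k)$. Let $M_k$ be the number of ordered $k$-tuples of distinct variables with score at least $H(t_k)$. Let $N_{l|i}$ be the number of $j>i$ with $H(t_i\cup\{j\})\ge H(t_i\cup\{l\})$.

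**Lemma 2.** *Under Assumptions 1–3, for every $\eta>0$, the following hold with probability tending to one.*

*(a) $M_k\le e^{n(d_k+\eta)}$ for $k\le q$, and $N_{l|i}\le e^{n[(c-I_{l|i})_++\eta]}$ for $0\le i<l\le q$.*

*(b) The set $\{1,\dots,K\}$ is the unique maximizer of $H(T)-\tau_n|T|$ over all sets with $|T|\le D$.*

Variable $l$ passes from the list of $t_i$ to the list of $t_k$ if $M_kN_{l|i}\le B$. It may travel from the root to $t_{l-1}$ along any chain of such links. This motivates the exponent

$$\Gamma(c)=\max_{2\le l\le K}\ \min_{0=i_0<\dots<i_s=l-1}\ \max_{1\le h\le s}\Big\{d_{i_h}+(c-I_{l|i_{h-1}})_+\Big\},\tag{5}$$

where the minimum is over chains of any length, and $\Gamma(c)=0$ if $K\le1$. We call the expression in braces the *cost* of the link from $i_{h-1}$ to $i_h$.

**Lemma 3.** *Under Assumption 3,*

$$\Gamma(c)<c\,\max\Big\{1,\ \frac c4(K^2+4K-4)\Big\}.$$

Before stating the main result, we show that the usual pilots do not suffice. Part (a) of the next theorem is a version of the lasso threshold of [8] that holds along the entire path and allows false positives.

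**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability tending to one.*

*(a) If $c>c_{\rm L}$, no lasso solution with $\lambda>0$ contains variable $q$, whether or not the columns are scaled to equal length. Hence the relaxed lasso, and the relaxed adaptive lasso with a lasso pilot, have $\inf L\ge\beta_q^2$.*

*(b) If $c>1$ and the pilot lies in the row space of $X$, as the ridge and minimum-norm least squares estimators do, then $\inf_{\lambda,\phi,\gamma}L\ge\|\beta\|^2$.*

Our main result is the following.

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $\gamma>0$ and $\kappa\ge1$, and take $\lambda_n=o(n)$ and $\phi_n\lambda_n=o(\sqrt n)$. If $\Gamma(c)<\kappa c$, the estimator of Section 2.2 satisfies*

$$P(\hat S=\{1,\dots,K\})\to1,\qquad n\big(L(\hat\beta^*)-R(c)\big)\xrightarrow{d}V_K\,\chi^2_K.\tag{6}$$

*In particular, if also $c<c_{\rm IT}$, it selects the true model with probability tending to one, and $nL(\hat\beta^*)\xrightarrow{d}\sigma^2\chi_q^2$.*

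*The condition $\Gamma(c)<\kappa c$ holds whenever $\kappa\ge1$ satisfies*

$$\kappa\ \ge\ \min\Big\{q,\ \ \frac c4(q^2+4q-4),\ \ \frac18\Big(q+4-\frac4q\Big)\log(1+\mathrm{SNR})\Big\}.\tag{7}$$

Here $\chi_0^2=0$. The choice $\gamma=1$, $\lambda_n=\sqrt n$, $\phi_n=0$ is always allowed. The rate in (2) therefore needs no oracle, and the factor $\log^2n$ in the data-driven result of [4] disappears. The limit $\sigma^2\chi^2_q$ is that of least squares on the true model.

By (7), the cost is $O(np)$ for every $q$-sparse vector when $c\le4/(q^2+4q-4)$. For $q\le10$ and $\mathrm{SNR}\le0.8$, the last term of (7) is at most $1.7\log1.8<1$, so the cost is $O(np)$ at every $c$. The next theorem describes what linear cost achieves in general.

**Theorem 3.** *The set $\{c\in(0,c_{\rm IT}):\Gamma(c)<c\}$ is an interval $(0,c_{\rm lin})$ with the following properties.*

*(a) If $c_{\rm SC}=c_{\rm IT}$, then $c_{\rm lin}=c_{\rm IT}$. Otherwise $c_{\rm lin}>c_{\rm SC}$. Moreover, $c_{\rm lin}>c_{\rm L}$ whenever $q\ge2$.*

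*(b) If $q\ge2$ and the nonzero coefficients have equal magnitudes, then $c_{\rm SC}=c_{\rm L}$ and*

$$c_{\rm lin}=\min\Big\{c_{\rm IT},\ \min_{1\le k<q}\frac{2J_k-J_{k-1}}k\Big\}\ \ge\ \min\Big\{c_{\rm IT},\ \big(1+\sqrt{2/v}\,\big)c_{\rm SC}\Big\}.\tag{8}$$

We next show that the term $R(c)$ in (6) cannot be reduced. Call an estimator *equivariant* if permuting the columns of $X$ permutes its coordinates in the same way. This rules out prior knowledge of where the relevant variables are.

**Theorem 4.** *Let Assumptions 1–3 hold with Gaussian errors.*

*(a) For any family of $e^{o(n)}$ equivariant estimators, with probability tending to one every member has $L\ge R(c)-O(n^{-1})$.*

*(b) For any equivariant pilot with at most $e^{o(n)}$ nonzero entries, $\inf_{\lambda,\phi,\gamma}L\ge R(c)$ with probability tending to one.*

Part (a) allows unlimited computation and oracle tuning over a subexponential grid. In particular, if $c\le4/(q^2+4q-4)$ and $c\ne c_{\rm IT}$, then under Gaussian errors our estimator attains the oracle rate at linear cost whenever any equivariant estimator is consistent.

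Finally, the predictors need not be Gaussian. We use the random normal scores of Bell and Doksum [20]. For each column, draw $n$ independent standard normal variables and arrange them in the same order as the entries of that column, breaking ties at random. Run Steps (1)–(3) on these new columns and Step (4) on the original ones. This adds $O(np\log n)$ operations.

**Theorem 5.** *Let Assumptions 1 and 2 hold, except that the independent entries of column $j$ follow an arbitrary law with mean zero, unit variance and quantile function $Q_j$, fixed for $j\le q$. Put $\alpha_j=\int_0^1Q_j(u)\Phi^{-1}(u)\,du\in(0,1]$. Compute $c_{\rm IT}$ and $\Gamma$ from the coefficients $\alpha_j\beta_j$, reordered by magnitude, and the variance $\sigma^2+\sum_{j\le q}(1-\alpha_j^2)\beta_j^2$. If $c<c_{\rm IT}$ and $\Gamma(c)<\kappa c$, then with the tuning of Theorem 2,*

$$P(\hat S=S)\to1,\qquad nL(\hat\beta^*)\xrightarrow{d}\sigma^2\chi_q^2.$$

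## 3. Numerical Comparison

Table 1 evaluates (3) and (8); it is not a simulation. We use coefficients of equal magnitude, for which successive cancellation offers no gain over the lasso.

**Table 1.** Exponents of the dimension for coefficients of equal magnitude.

| $q$ | SNR | $c_{\rm L}=c_{\rm SC}$ | $c_{\rm lin}$ | $c_{\rm IT}$ | $c_{\rm lin}/c_{\rm SC}$ |
|---|---|---|---|---|---|
| 2 | 2 | 0.2027 | 0.2747 | 0.2747 | 1.35 |
| 3 | 3 | 0.1438 | 0.2310 | 0.2310 | 1.61 |
| 5 | 5 | 0.0912 | 0.1572 | 0.1792 | 1.72 |
| 10 | 10 | 0.0477 | 0.0727 | 0.1199 | 1.53 |
| 10 | 0.8 | 0.0227 | 0.0294 | 0.0294 | 1.29 |

The gains are in the exponent. In the third row, a sample size that limits the relaxed lasso to $p_0$ predictors allows the new estimator about $p_0^{1.72}$ predictors, at a cost linear in the size of the data. In three of the five rows, linear cost reaches the information-theoretic limit.

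## 4. Conclusions

In exponential dimension, the rate of the relaxed adaptive lasso is decided by its weights. With the weights constructed here, the loss is $R(c)+O_p(n^{-1})$, and $R(c)$ is optimal under Gaussian errors. Over an explicit range, this costs no more in order than reading the data.

When $c_{\rm lin}<c_{\rm IT}$, we do not claim that $c_{\rm lin}$ is the best exponent attainable at linear cost. The values of $c$ excluded by Assumption 3, growing $q$, and correlated predictors are also left for further work.

## Appendix A. Proof of Lemma 1

**Proof.** Add the variables of $N$ one at a time. Suppose that the current set is $T$, with $|T|\le D-1$, and condition on $Y$, $X_S$ and $X_T$. The projection of the next column on the orthogonal complement of the span of $X_T$ is standard normal in a space of dimension $n-|T|$. This space contains the current residual.

The gain $g$ in score therefore satisfies

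$$1-e^{-2g}\sim\mathrm{Beta}\big(\tfrac12,\tfrac{n-|T|-1}2\big).$$

Replacing the first parameter by $1$ makes this law stochastically larger. Hence, for $x\ge0$,

$$P(g\ge x)\le e^{-(n-|T|-1)x}\le e^{-(n-D)x}.$$

It follows that the conditional expectation of $e^{(n-D-1)g}$ is at most $n-D\le n$. Apply this bound to the $m$ gains in turn and use Markov's inequality. □

## Appendix B. Proof of Lemma 2

**Proof.** By the law of large numbers, for each of the $2^q$ sets $U\subseteq S$,

$$H(U)\xrightarrow{p}J(U):=\frac12\log\frac{V_0}{V_0-\sum_{j\in U}\beta_j^2}\le J_{|U|}.\tag{A1}$$

In particular, $H(S)<\infty$ with probability tending to one.

(a) Fix $U\subseteq S$ with $|U|=i\le k$. At most $k!\,p^{k-i}$ ordered $k$-tuples meet $S$ exactly in $U$. For such a tuple to be counted in $M_k$, its noise variables must raise the score by at least

$$H(t_k)-H(U)\ge J_k-J_i-o_p(1).$$

By Lemma 1, the expected number of these tuples given $(Y,X_S)$ is at most

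$$\exp\{n[(k-i)c-J_k+J_i+o_p(1)]\}\le e^{n(d_k+o_p(1))}.$$

Sum over $U$ and apply Markov's inequality conditionally.

Similarly, $H(t_i\cup\{l\})-H(t_i)\xrightarrow{p}I_{l|i}$. The conditional expectation of $N_{l|i}$ is therefore at most $q+e^{n(c-I_{l|i}+o_p(1))}$, which gives the second bound.

(b) Consider the event that $H(U\cup N)-H(U)\ge\tau_n|N|$ for some $U\subseteq S$ and some nonempty set $N$ of noise variables with $|U|+|N|\le D$. By Lemma 1, its conditional probability is at most

$$2^q\sum_{m\ge1}p^mn^m(pn^2)^{-m}=\frac{2^q}{n-1}.$$

Outside this event, every maximizer is a subset of $S$.

Since $\tau_n\to c$, the criterion at $U\subseteq S$ converges to $J(U)-c|U|\le F_{|U|}$. This limit equals $F_K$ only if $U$ consists of $K$ coefficients of largest magnitude. That set is unique. Otherwise $0<K<q$ and $\beta_K^2=\beta_{K+1}^2$, which gives

$$J_{K+1}-J_K>J_K-J_{K-1}>c$$

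and contradicts the maximality of $F_K$. □

## Appendix C. Proof of Lemma 3

**Proof.** The claim is trivial for $K\le1$. Fix $2\le l\le K$, put $k=l-1$, and let $i$ maximize $F$ on $\{0,\dots,k\}$. Then $d_i=0$ and $d_k=F_i-F_k$. Use the chain formed by the distinct numbers among $0,i,k$.

If $i>0$, the link from $0$ to $i$ costs $(c-I_{l|0})_+<c$. It remains to bound the link from $i$ to $k$ when $i<k$. Put

$$s=k-i\ge1,\quad t=K-k\ge1,\quad m=s+t,\quad \zeta=e^{-2cm},\quad x=V_k/V_i,$$

and define

$$G(a)=ac+\frac12\log\Big(1-\frac am+\frac am\zeta\Big),\qquad 0\le a\le m.$$

Since $F_K>F_i$, we have $V_K/V_i<\zeta$. The sequence $V_j$ is convex because $\beta_j^2$ is nonincreasing. Hence $x<\bar x:=(t+s\zeta)/m$, and

$$d_k=sc+\tfrac12\log x<G(s).\tag{A2}$$

Next, $\beta_l^2\ge(V_k-V_K)/t$, so

$$d_k+c-I_{l|i}\le(s+1)c+\frac12\log\Big[x\Big(1-\frac{x-\zeta}t\Big)\Big].$$

The expression in square brackets is strictly increasing for $0\le x\le(t+\zeta)/2$. Moreover,

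$$\bar x\le\frac{t+\zeta}{t+1}\le\frac{t+\zeta}2,\qquad \frac{\bar x-\zeta}t=\frac{1-\zeta}m.$$

Replacing $x$ by $\bar x$ therefore gives

$$d_k+c-I_{l|i}<G(s)+G(1).\tag{A3}$$

Let $\xi$ be a Bernoulli variable with mean $\theta=a/m$. Then $2G(a)$ is the value at $u=2cm$ of $\log Ee^{-u(\xi-\theta)}$. This function and its first derivative vanish at zero. For $u\ge0$, its second derivative is the variance of a Bernoulli variable with mean at most $\theta$. This variance is at most $1/4$, and it is at most $\theta(1-\theta)$ when $\theta\le1/2$. Since $m\ge2$, Taylor's formula gives

$$G(s)\le c^2m^2/4,\qquad 0\le G(1)\le c^2(m-1).$$

By (A2) and (A3), the link costs less than $c^2(m^2+4m-4)/4$. Finally, $m\le K$. □

## Appendix D. Proof of Theorem 1

**Proof.** For vectors in $\mathbb R^n$, write $\langle a,a'\rangle=a^Ta'/n$ and $\|a\|_n^2=\langle a,a\rangle$.

(a) Let $Z_j$ denote either $X_j$ or $X_j/\|X_j\|_n$. For a fixed unit vector $a$, the normal and beta tails give

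$$P(|\langle Z_j,a\rangle|>x)=e^{-n\psi(x)+o(n)},$$

where $\psi(x)=x^2/2$ in the first case and $\psi(x)=-\frac12\log(1-x^2)$, $x<1$, in the second. Define $\rho>0$ by $\psi(\rho)=c$. In both cases, $\rho^2\ge1-e^{-2c}>1/v$.

Let $E$ be the span of $\varepsilon$ and the columns of $X_S$. We claim that

$$\min_{\|a\|_n=1}\max_{j>q}|\langle Z_j,a\rangle|\ge\rho-o_p(1),\qquad \max_{a\in E,\ \|a\|_n=1}\max_{j>q}|\langle Z_j,a\rangle|\le\rho+o_p(1).\tag{A4}$$

With probability tending to one, all column norms are bounded by a constant. It therefore suffices to check (A4) on nets of arbitrarily small fixed mesh. The first net has $e^{O(n)}$ points. For $x<\rho$, the probability that no noise column exceeds $x$ at a given point is at most $\exp(-e^{\delta n})$ for some $\delta>0$. The second net has boundedly many points and is independent of the noise columns. Union bounds prove both statements.

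Let $b$ be a lasso solution on $Z$ with $b_q\ne0$ and residual $r$. The optimality conditions give $r\ne0$ and a number $\mu>0$ such that

$$|\langle Z_j,r\rangle|\le\mu\|r\|_n\ \text{ for all } j,\qquad \langle Z_j,r\rangle=\mu\|r\|_n\operatorname{sgn}(b_j)\ \text{ if } b_j\ne0.$$

By (A4), $\mu\ge\rho-o_p(1)$. This error term and those below are uniform over $\lambda$ and $b$.

Put $u=Y-Z_Sb_S\in E$ and $w=\sum_{j>q}|b_j|$. Since $u=r+\sum_{j>q}b_jZ_j$, taking inner products with $r$ and with $u$ gives

$$\frac{\langle u,r\rangle}{\|r\|_n}=\|r\|_n+\mu w,\qquad \|u\|_n\le\|r\|_n+(\rho+o_p(1))w.$$

Thus the angle between $u$ and $r$ is $o_p(1)$.

Write $X_S\beta_S=Z_S\beta'$ and $h=\beta'-b_S$, so that $\beta'\xrightarrow{p}\beta_S$ and $u=\varepsilon+Z_Sh$. The Gram matrix of $(\varepsilon/\sigma,Z_S)$ converges to the identity. Hence

$$\|u\|_n^2=(1+o_p(1))(\sigma^2+\|h\|^2),\qquad \frac{\langle Z_j,r\rangle}{\|r\|_n}=\frac{h_j}{\|u\|_n}+o_p(1)\quad(j\le q).$$

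If $j\le q$ is active, it follows that $|h_j|/\|u\|_n\ge\rho-o_p(1)$ and that $h_j$ has the sign of $b_j$. For $j=q$, the identity $\beta'_q=h_q+b_q$ then gives $|\beta_q|/\|u\|_n\ge\rho-o_p(1)$. If $j\le q$ is inactive, then $|h_j|=|\beta_j'|\ge|\beta_q|-o_p(1)$, so the same lower bound holds for $|h_j|/\|u\|_n$. Consequently,

$$1+o_p(1)=\frac{\sigma^2+\|h\|^2}{\|u\|_n^2}\ge\rho^2\Big(\frac{\sigma^2}{\beta_q^2}+q\Big)-o_p(1),$$

which contradicts $\rho^2v>1$.

(b) Fix $1<x<\sqrt c$. For unit vectors $a$ and $a'$, change one sign if necessary so that $\langle a,a'\rangle\ge0$. Slepian's inequality for two nonnegatively correlated normal variables gives

$$P\big(|\langle X_j,a\rangle|>x,\ |\langle X_j,a'\rangle|>x\big)\ge\big(1-\Phi(x\sqrt n)\big)^2=e^{-nx^2+o(n)}.$$

Apply the first net argument to pairs of vectors, and note that $\max_{i\le q}\|X_i\|_n\xrightarrow{p}1$. With probability tending to one, for every pair of unit vectors there is then a noise column whose two absolute inner products exceed $\max_{i\le q}\|X_i\|_n$.

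Suppose that the pilot is $X^Ta$ and that some $i\le q$ is active in (1), with residual $r$. Then $a\ne0$ and $r\ne0$. Hence some noise variable $j$ satisfies both $\hat\omega_j<\hat\omega_i$ and $2|X_j^Tr|>2|X_i^Tr|=\lambda\hat\omega_i$. This violates the optimality condition for $j$. Therefore $\hat S\cap S=\emptyset$ for all $\lambda$ and $\gamma$. □

## Appendix E. Proof of Theorem 2

**Proof.** Choose $\eta>0$ with $\Gamma(c)+2\eta<\kappa c$, and work on the event of Lemma 2. For large $n$ we have $K\le D$. We show by induction that $t_l$ is a node for every $l\le K$. This is clear for $l\le1$.

Suppose that $t_0,\dots,t_{l-1}$ are nodes, and take a minimizing chain for $l$ in (5). Variable $l$ is on the list of the root. Consider a link of the chain from $i$ to $k$, and suppose that $l$ is on the list of $t_i$. Its position there is at most $N_{l|i}$, and the rank of $t_k$ is at most $M_k$. For large $n$,

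$$M_kN_{l|i}\le e^{n(\Gamma(c)+2\eta)}\le B.$$

Since $t_i$ is an ancestor of $t_k$, Step (2) puts $l$ on the list of $t_k$. At the end of the chain, $l$ is on the list of $t_{l-1}$, so $t_l$ is a node. Lemma 2(b) now gives $\hat T=T:=\{1,\dots,K\}$.

If $K=0$, then $\hat\beta^*=0$ and (6) is immediate. Otherwise, let $b^\circ$ be the least squares estimator on $T$. The entries of $Y-X_T\beta_T$ are i.i.d. and independent of $X_T$, with mean zero and variance $V_K$. The central limit theorem gives

$$\sqrt n\,(b^\circ-\beta_T)\xrightarrow{d}N(0,V_K\mathrm{Id}).$$

On the event $\hat T=T$, the weights are $O_p(1)$ on $T$ and infinite elsewhere. Since $X_T^TX_T/n$ converges to the identity, the optimality conditions show that the minimizer of (1) differs from $b^\circ$ by $O_p(\lambda_n/n)=o_p(1)$. Hence $\hat S=T$ with probability tending to one. In the same way,

$$\hat\beta_T^*-b^\circ=O_p(\phi_n\lambda_n/n)=o_p(n^{-1/2}).$$

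Since $L(\hat\beta^*)=R(c)+\|\hat\beta_T^*-\beta_T\|^2$, we obtain (6).

To verify (7), we may assume $K\ge2$. Since $d_k\le kc$, every link in (5) costs less than $Kc\le qc$. This gives the first term of (7). The second follows from Lemma 3 and $K\le q$. For the third, $F_K>F_0=0$ implies $Kc<\frac12\log(1+\mathrm{SNR})$, so

$$\frac c4(K^2+4K-4)<\frac18\Big(K+4-\frac4K\Big)\log(1+\mathrm{SNR}).$$

The right side increases with $K$, and Lemma 3 applies again. □

## Appendix F. Proof of Theorem 3

**Proof.** On $(0,c_{\rm IT})$ we have $K=q$. Each of the functions $d_k/c$ and $(c-I_{l|i})_+/c$ is continuous and nondecreasing in $c$, and hence so is $\Gamma(c)/c$. If $c\le c_{\rm SC}$, then $F$ is nondecreasing, all $d_k$ vanish, and $\Gamma(c)<c$. This proves the interval statement and, by continuity, the first two claims of (a).

Write $I_k=J_k-J_{k-1}=-\frac12\log(1-\beta_k^2/V_{k-1})$. We have

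$$V_{k-1}/\beta_k^2\le\sigma^2/\beta_q^2+q-k+1\le v,$$

with equality throughout only when $k=1$ and all magnitudes are equal. Thus $c_{\rm SC}>c_{\rm L}$ for unequal magnitudes. For equal magnitudes,

$$I_k=-\frac12\log\Big(1-\frac1{v-k+1}\Big)$$

is strictly increasing, so $c_{\rm L}=c_{\rm SC}=I_1<c_{\rm IT}$ when $q\ge2$. In both cases $c_{\rm lin}>c_{\rm L}$.

For (b), note that $I_{l|i}=I_{i+1}$. Put $g_k=d_k+(c-I_k)_+$ and $g_0=0$. Every link ending at $k$ costs at least $g_k$, and the link from $k-1$ costs exactly $g_k$. Therefore $\Gamma(c)=\max_{k<q}g_k$.

We always have $g_k\ge(k+1)c-J_k-I_k$. If $I_k<c$, then $F$ decreases on $\{0,\dots,k\}$ and equality holds. If $I_k\ge c$, then $g_k=d_k\le d_{k-1}\le g_{k-1}$. It follows that $\Gamma(c)<c$ exactly when $c<(J_k+I_k)/k$ for all $1\le k<q$. This is the equality in (8).

Since $-\log(1-a)/a$ increases with $a$,

$$I_k\ge\frac{v}{v-k+1}I_1\ge\Big(1+\frac{k-1}v\Big)I_1.$$

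For $k\ge2$, summation gives

$$\frac{J_k+I_k}{kI_1}\ge1+\frac1k+\frac{k-1}{2v}+\frac{k-1}{kv}\ge1+\frac1k+\frac k{2v}\ge1+\sqrt{2/v}.$$

For $k=1$, the ratio equals $2$, which is at least $1+\sqrt{2/v}$ because $v\ge2$. □

## Appendix G. Proof of Theorem 4

**Proof.** We may assume $K<q$. Put $T=\{1,\dots,K\}$ and $W=\{K+1,\dots,q\}$. We first show that every equivariant set of variables $A=A(X,Y)$ with $|A|\le a_n=e^{o(n)}$ satisfies

$$P(A\cap W\ne\emptyset)\to0.\tag{A5}$$

Let $\mathcal F$ be the set of injections from $W$ into $\{K+1,\dots,p\}$, so that $|\mathcal F|\sim p^{|W|}$. By equivariance, we may place each coefficient $\beta_u$, $u\in W$, at position $f^*(u)$, where $f^*$ is uniform on $\mathcal F$.

Let $z=Y-X_T\beta_T$, let $\varphi_a$ be the density of $N(0,a\,\mathrm{Id})$ on $\mathbb R^n$, and put

$$\Lambda(f)=\frac{\varphi_{\sigma^2}\big(z-\sum_{u\in W}\beta_uX_{f(u)}\big)}{\varphi_{V_K}(z)},\qquad \bar\Lambda=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\Lambda(f).$$

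Choose $\delta>0$ with $F_K-F_k\ge3\delta$ for all $k>K$. The quantity $\bar\Lambda$ is the density of the law of $(X,z)$ relative to the law under which $z\sim N(0,V_K\mathrm{Id})$ is independent of $X$. Hence

$$P(\bar\Lambda\le e^{-\delta n})\le e^{-\delta n}.\tag{A6}$$

Fix $u_0\in W$ and consider the injections with $f(u_0)=f^*(u_0)$. Group them according to the nonempty set $U=f^{-1}(f^*(W))$ and the restriction of $f$ to $U$. There are boundedly many groups, and each has at most $p^{|W|-|U|}$ members.

Condition on $f^*$, $z$ and the columns in $f^*(W)$. Integrating out the noise columns shows that, for each member of a group, $\Lambda(f)$ has expectation

$$\frac{\varphi_a\big(z-\sum_{u\in U}\beta_uX_{f(u)}\big)}{\varphi_{V_K}(z)},\qquad a=\sigma^2+\sum_{u\in W\setminus U}\beta_u^2.$$

The numerator is at most the maximized Gaussian likelihood $(2\pi e\hat a)^{-n/2}$, where $n\hat a$ is the residual sum of squares of $z$ on the columns in $f(U)$. By the law of large numbers, $\hat a\ge V_{K+|U|}-o_p(1)$, and the denominator equals $(2\pi eV_K)^{-n/2}e^{o_p(n)}$. The conditional expectation of the contribution of the group to $\bar\Lambda$ is therefore at most

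$$\exp\{n(F_{K+|U|}-F_K)+o_p(n)\}\le e^{-3\delta n+o_p(n)}.$$

By Markov's inequality, all the groups together contribute at most $e^{-2\delta n}$ with probability tending to one.

Let $\nu(j)=P(f^*(u_0)=j\mid X,Y)$. The total contribution just bounded, divided by $\bar\Lambda$, equals $\nu(f^*(u_0))$. By (A6), this is at most $e^{-\delta n}$ with probability tending to one. Thus

$$P(f^*(u_0)\in A)\le o(1)+E\sum_{j\in A}\nu(j)\,1\{\nu(j)\le e^{-\delta n}\}\le o(1)+a_ne^{-\delta n}\to0.$$

Summing over $u_0$ proves (A5).

For (b), take $A$ to be the support of the pilot. For (a), let $A$ contain every $j$ such that some member $b$ of the family has $\|b\|\le2\|\beta\|$ and $|b_j|\ge1/n$. Each member contributes at most $4n^2\|\beta\|^2$ indices, so (A5) applies. Members with $\|b\|>2\|\beta\|$ have $L\ge\|\beta\|^2\ge R(c)$. On the event $A\cap W=\emptyset$, all other members have

$$L\ge\sum_{j\in W}(|\beta_j|-1/n)_+^2=R(c)-O(n^{-1}).\qquad\square$$

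## Appendix H. Proof of Theorem 5

**Proof.** Let $\check X_j$ be the column of normal scores. The ranks of each original column form a uniform random permutation, independent of the sorted normal sample. Hence the transformed noise columns are independent standard normal vectors, independent of $(Y,\check X_S)$.

For $j\le q$, represent $X_{ij}=Q_j(\Phi(\xi_{ij}))$ with independent standard normal $\xi_{ij}$. Ordering the entries by $\xi_{ij}$ realizes the random breaking of ties. Then $\check X_j$ and $\xi_j$ are two normal samples arranged in the same order. Thus $n^{-1/2}\|\check X_j-\xi_j\|$ is the quadratic Wasserstein distance between their empirical laws. It tends to zero in probability, because both laws converge weakly and in second moment to $N(0,1)$.

The correlation of $X_{ij}$ and $\xi_{ij}$ is $\alpha_j$, which is positive because $Q_j$ is nondecreasing and nonconstant. Therefore

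$$\check X_S^T\check X_S/n\xrightarrow{p}\mathrm{Id},\qquad \check X_j^TY/n\xrightarrow{p}\alpha_j\beta_j,\qquad \|Y\|^2/n\xrightarrow{p}\sigma^2+\|\beta\|^2.$$

So (A1) holds with the modified coefficients and variance.

Lemmas 1 and 2 and the search argument in Appendix E use only (A1) and the stated law of the noise columns. They give $P(\hat T=S)\to1$. The derivation of (6) then applies to the original columns, since it uses only independence and finite second moments. □
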